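# A SHORT PROOF OF THE EXISTENCE OF MINIMIZERS UNDER THE GENERALIZED CARISTI-LIKE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arutyunov and Zhukovskiy proved that a lower semicontinuous function, bounded below on a complete metric space, attains its minimum if it satisfies their generalized Caristi-like condition. They also estimated the distance to a minimizer. A short self-contained proof of this theorem is given. At stage $n$ one makes any admissible step of length at least $1/n$, and pauses if there is none. The total length is finite and the harmonic series diverges, which forces the limit to be a minimizer. No variational principle, maximality principle, or approximate solution of an auxiliary extremal problem is used. The same argument yields the generalized Bishop–Phelps and Ekeland principles.

**Key words.** Caristi-like condition, existence of minimizers, Ekeland variational principle, Bishop–Phelps variational principle

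**AMS subject classifications.** 58E30, 49J27

## 1. Introduction.

In the absence of compactness, existence theorems for minimizers often rest on the completeness of the space. The usual tools are the Bishop–Phelps variational principle (BPVP) [3, 5], the Ekeland variational principle (EVP) [10], and Caristi's fixed point theorem [6]. Takahashi [20] obtained a sufficient condition of this kind, and Arutyunov [1] supplied an estimate for the distance to a minimizer. In that condition, from each point above the lower bound one can move so that the function drops by at least a fixed multiple of the distance travelled.

Arutyunov and Zhukovskiy [2] allowed the multiple to depend on the value of the function and to vanish at the lower bound, which brings smooth functions into the theory. Their main result [2, Theorem 2.2] is restated below as Theorem 2.2. They prove it by composing the function with a concave change of scale and applying the theorem of [1], which is in turn derived from the EVP. A complete proof along these lines therefore includes a proof of the EVP.

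Many proofs of the EVP and its equivalents are available. Some use Zorn's lemma or transfinite induction [3, 5, 6, 21]; see [12] for a recent account. For elementary proofs, see [19, 11, 7, 9, 16]. The shortest elementary ones known to us construct a sequence by approximately solving an extremal problem at every stage. The next point is either almost the lowest available one, as in Crandall's argument presented in [11], or at least a fixed fraction as far away as the farthest one, as in the "long orbit or empty value" method of Ivanov, Kamburova, and Zlateva [14, 13, 15]. The last method is the closest to ours. The recent approaches [4, 8] work under additional assumptions, namely continuity and local compactness, or the existence of gradient flows.

We show that the extremal problems can be dispensed with. It is enough to *make a step of length at least $1/n$ at stage $n$ whenever this is possible*. If the limit of the resulting sequence were not a minimizer, such a step would be possible at every late stage, and a path of finite length would be infinitely long.

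The integral inequality defining admissible steps, and its comparison with the Caristi-like condition, come from [2]. For a constant multiple it is the classical relation of [3, 5, 10]. Passing to the limit along a descent sequence of finite length is also standard. Our contribution is the selection rule and the resulting end of the proof. We have not met this rule in proofs of these principles, although it has relatives elsewhere. Vanishing nonsummable step sizes are classical in subgradient methods [17], and thresholds $1/n$, with the least possible $n$ chosen at each stage, occur in a textbook proof of the Hahn decomposition [18].

Section 2 contains the theorem and its entire proof. In section 3 the variational principles are read off from that proof. Section 4 compares it with earlier arguments, and section 5 treats other thresholds and a local variant.

## 2. Existence of a minimum under the generalized Caristi-like condition.

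Throughout the paper, $(X,\rho)$ is a complete metric space, $\gamma\in\mathbb R$, and $U:X\to[\gamma,+\infty]$ is lower semicontinuous. We write $\operatorname{dom}U=\{x\in X:U(x)<+\infty\}$.

As in [2], $\mathcal K$ is the class of nondecreasing functions $k:(0,+\infty)\to(0,+\infty)$ such that $1/k$ is summable near zero. For $k\in\mathcal K$ the function $1/k$ is summable on every bounded interval $(0,u)$. Integrals are oriented, that is, $\int_a^b=-\int_b^a$.

DEFINITION 2.1 (see [2]). *Let $m\in\mathbb R\cup\{+\infty\}$ and $k\in\mathcal K$. The function $U$ satisfies the generalized Caristi-like condition with $m$ and $k$ if for each $x\in\operatorname{dom}U$ with $\gamma<U(x)\le m$ there is $x'\ne x$ such that*

$$U(x')+k(U(x)-\gamma)\,\rho(x,x')\le U(x). \tag{2.1}$$

THEOREM 2.2 (see [2, Theorem 2.2]). *Suppose that $U$ satisfies the generalized Caristi-like condition with $m$ and $k$. If $x_0\in\operatorname{dom}U$ and $U(x_0)\le m$, then there is $\bar x\in X$ such that*

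$$U(\bar x)=\gamma=\min_X U,\qquad \rho(x_0,\bar x)\le\int_0^{U(x_0)-\gamma}\frac{d\tau}{k(\tau)}. \tag{2.2}$$

*Proof.* Subtracting a constant, we may take $\gamma=0$. For $x,y\in\operatorname{dom}U$, call the step from $x$ to $y$ *admissible* if its length satisfies

$$\rho(x,y)\le\int_{U(y)}^{U(x)}\frac{d\tau}{k(\tau)}. \tag{2.3}$$

Such a step does not increase $U$. Define $x_1,x_2,\dots$ by the following rule.

> **(R)** If there is an admissible step from $x_{n-1}$ of length at least $1/n$, let $x_n$ be the endpoint of any such step. Otherwise let $x_n=x_{n-1}$.

In both cases the step from $x_{n-1}$ to $x_n$ is admissible. Adding the inequalities (2.3), we get for $0\le n<j$

$$\rho(x_n,x_j)\le\sum_{i=n+1}^{j}\rho(x_{i-1},x_i)\le\int_{U(x_j)}^{U(x_n)}\frac{d\tau}{k(\tau)}\le\int_0^{U(x_0)}\frac{d\tau}{k(\tau)}<+\infty. \tag{2.4}$$

Hence $\sum_i\rho(x_{i-1},x_i)<+\infty$, and by completeness $x_j$ converges to some $\bar x$. The values $U(x_j)$ do not increase, so lower semicontinuity gives $U(\bar x)\le U(x_j)$ for all $j$. Replacing $U(x_j)$ by $U(\bar x)$ in (2.4) and letting $j\to\infty$, we obtain

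$$\rho(x_n,\bar x)\le\int_{U(\bar x)}^{U(x_n)}\frac{d\tau}{k(\tau)}\qquad\forall\,n\ge0. \tag{2.5}$$

The case $n=0$ gives the estimate in (2.2).

Suppose that $U(\bar x)>0$. Since $U(\bar x)\le U(x_0)\le m$, there is $x'\ne\bar x$ satisfying (2.1) with $x=\bar x$. Then $U(x')<U(\bar x)$ and, as $k$ is nondecreasing,

$$\rho(\bar x,x')\le\frac{U(\bar x)-U(x')}{k(U(\bar x))}\le\int_{U(x')}^{U(\bar x)}\frac{d\tau}{k(\tau)}. \tag{2.6}$$

Adding (2.5) and (2.6) shows that the step to $x'$ is admissible from every $x_n$. Its length tends to $\rho(\bar x,x')>0$. By (R), therefore, $\rho(x_{n-1},x_n)\ge1/n$ for all large $n$. This contradicts (2.4), because $\sum 1/n=+\infty$. Thus $U(\bar x)=0$. ∎

## 3. The generalized Bishop–Phelps and Ekeland principles.

The Caristi-like condition entered the proof only in its last paragraph. Without that condition, the same sequence produces the point required in the generalized BPVP [2, Theorem 5.1].

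THEOREM 3.1. *Let $k\in\mathcal K$ and $x_0\in\operatorname{dom}U$. Then there is $\bar x\in\operatorname{dom}U$ such that*

$$\rho(x_0,\bar x)\le\int_{U(\bar x)-\gamma}^{U(x_0)-\gamma}\frac{d\tau}{k(\tau)}, \tag{3.1}$$

$$\rho(\bar x,x)>\int_{U(x)-\gamma}^{U(\bar x)-\gamma}\frac{d\tau}{k(\tau)}\qquad\forall\,x\in\operatorname{dom}U\setminus\{\bar x\}. \tag{3.2}$$

*In particular, if $U(\bar x)>\gamma$, then*

$$U(x)+k(U(\bar x)-\gamma)\,\rho(x,\bar x)>U(\bar x)\qquad\forall\,x\ne\bar x. \tag{3.3}$$

*Proof.* Take $\gamma=0$, and let $\bar x$ be the limit of a sequence built by (R). Inequalities (2.4) and (2.5) hold as before, and (3.1) is (2.5) with $n=0$.

If (3.2) fails at some $x$, then by (2.5) the step to $x$ is admissible from every $x_n$. Its length tends to $\rho(\bar x,x)>0$. Hence $\rho(x_{n-1},x_n)\ge1/n$ for all large $n$, contrary to (2.4).

Finally, if $U(\bar x)>0$ and a point $x'\ne\bar x$ violates (3.3), then $x'\in\operatorname{dom}U$ and (2.6) holds. This is excluded by (3.2). ∎

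The generalized EVP [2, Theorem 5.2] follows by rescaling $k$, as in [2].

COROLLARY 3.2. *Let $k\in\mathcal K$, $\varepsilon>0$, $\lambda>0$, and $U(x_0)\le\gamma+\varepsilon$. Put $c=\lambda^{-1}\int_0^\varepsilon d\tau/k(\tau)$. Then there is $\bar x\in X$ with $U(\bar x)\le U(x_0)$ and $\rho(x_0,\bar x)\le\lambda$ such that either $U(\bar x)=\gamma$ or*

$$U(x)+c\,k(U(\bar x)-\gamma)\,\rho(x,\bar x)>U(\bar x)\qquad\forall\,x\ne\bar x.$$

*Proof.* Apply Theorem 3.1 to $ck\in\mathcal K$. Inequality (3.1) gives $U(\bar x)\le U(x_0)$ and $\rho(x_0,\bar x)\le c^{-1}\int_0^\varepsilon d\tau/k(\tau)=\lambda$. The remaining assertion is (3.3). ∎

For constant $k$, relations (3.1) and (3.2) are the classical BPVP. For $k\equiv\varepsilon/\lambda$ and $U(x_0)\le\gamma+\varepsilon$ they give the classical EVP.

## 4. Comparison with earlier proofs.

Let $\gamma=0$. For $x\in\operatorname{dom}U$ put $V(x)=\int_0^{U(x)}d\tau/k(\tau)$, and let $S(x)$ be the set of endpoints of admissible steps from $x$.

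The proof in [2] passes from $U$ to $V$ and then appeals to [1], and through it to the EVP. A fairer standard of comparison is obtained by applying the shortest known proofs of the EVP directly to $V$. These select $x_n\in S(x_{n-1})$ so that either

$$V(x_n)\le\inf_{y\in S(x_{n-1})}V(y)+\varepsilon_n,\qquad 0<\varepsilon_n\to0, \tag{4.1}$$

or

$$\rho(x_{n-1},x_n)\ge\frac12\min\Big\{1,\ \sup_{y\in S(x_{n-1})}\rho(x_{n-1},y)\Big\}. \tag{4.2}$$

Rule (4.1) is a form of the argument in [11], and (4.2) is the rule of [13]. Both are used in [15]. In either case the proof has four parts:

1. Introduce an extremal value over $S(x_{n-1})$ and choose a point that approximately attains it.
2. Show that the sequence converges and that its limit lies in every $S(x_n)$.
3. Convert approximate extremality into a bound, tending to zero, that is valid for all points of $S(x_n)$.
4. Conclude that no nontrivial admissible step leaves the limit.

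The proof in section 2 keeps parts 2 and 4. Part 1 is reduced to asking whether a step of a prescribed length exists, and any such step will do. Part 3 disappears: only the single competitor $x'$ is examined, and the contradiction comes from the same inequality (2.4) that gave convergence and the distance estimate. The only additional fact used is the divergence of the harmonic series.

The proof also requires no semicontinuity of $V$ and no closedness of the sets $S(x)$. Like (4.1) and (4.2), rule (R) uses only dependent choice, whereas the maximality arguments call on Zorn's lemma or ordinals. These are the respects in which we claim the proof to be simpler.

One might hope to go further and make only the steps provided by (2.1), in place of those allowed by (2.3). The next example shows that no rule for selecting a sequence of such steps can work in general, even for compact $X$ and continuous $U$ and $k$.

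*Example* 4.1. Let $X=[-1,1]$, $\gamma=0$, $m=+\infty$, and $U(x)=1+x+x_+^2$, where $x_+=\max\{x,0\}$. The function $U$ is an increasing homeomorphism of $X$ onto $[0,3]$. Define $k\in\mathcal K$ by

$$k(U(x))=1+\tfrac32x_+\quad(-1<x\le1),\qquad k(\tau)=\tfrac52\quad(\tau>3).$$

Inequality (2.1) holds as an equality with $x'=-1$ if $-1<x\le0$, and with $x'=x/2$ if $x>0$. So Theorem 2.2 applies. However, for $y\le0<x$ we have

$$U(x)-U(y)=(x-y)+x^2<\big(1+\tfrac32x\big)(x-y)=k(U(x))\,\rho(x,y).$$

Thus a sequence that starts at $x_0=1$ and makes only steps satisfying (2.1) remains in $(0,1]$. It cannot converge to the unique minimizer $-1$. ∎

## 5. Some variants.

### 5.1. Other thresholds.

Among positive thresholds tending to zero, nonsummability is exactly what the rule requires.

PROPOSITION 5.1. *Let $\delta_n>0$ and $\delta_n\to0$, and replace $1/n$ by $\delta_n$ in* (R). *The following are equivalent:*

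(a) $\sum_n\delta_n=+\infty$;

(b) *for all data satisfying the assumptions of Theorem 2.2, every sequence obeying the modified rule converges to a minimizer of $U$.*

*Proof.* Under (a), the proof of Theorem 2.2 applies with $\delta_n$ in place of $1/n$.

Now suppose that $s=\sum_n\delta_n<+\infty$. Take $X=[0,s+1]$, $U(x)=x$, $\gamma=0$, $m=+\infty$, $k\equiv1$, and $x_0=s+1$. Inequality (2.1) holds with $x'=0$. The sequence $x_n=x_{n-1}-\delta_n$ obeys the modified rule and converges to $1$, which is not a minimizer. ∎

### 5.2. A local variant.

Inequality (2.1) was needed only at the limit point. This gives the local result [2, Theorem 7.6].

PROPOSITION 5.2. *Let $k\in\mathcal K$ and $x_0\in\operatorname{dom}U$. Suppose that a point $x'\ne x$ satisfying* (2.1) *exists for each $x\in\operatorname{dom}U$ such that*

$$U(x)>\gamma,\qquad \rho(x_0,x)\le\int_{U(x)-\gamma}^{U(x_0)-\gamma}\frac{d\tau}{k(\tau)}.$$

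*Then there is $\bar x\in X$ satisfying* (2.2).

*Proof.* Take $\bar x$ from Theorem 3.1. If $U(\bar x)>\gamma$, then by (3.1) the assumption applies at $\bar x$ and contradicts (3.3). Hence $U(\bar x)=\gamma$, and (3.1) becomes the estimate in (2.2). ∎
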